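# One extra replenishment per day suffices: minimising total average cycle stock subject to a daily limit

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The reorder interval model of Silver and Moon limits the number of replenishments per unit time only on average. This paper determines how much more capacity is needed when the limit must hold on every day. We prove that if integer reorder intervals require at most N replenishments per day on average, with N an integer, then there is a schedule with at most N + 1 replenishments on every day in which no item waits longer than its interval. The schedule is found in polynomial time, and N + 1 cannot be lowered for any N. For the equivalent windows scheduling problem, this replaces the logarithmic additive term of Bar-Noy and Ladner by the optimal constant 1. The gaps in such a schedule may vary. If each item must have a fixed integer interval, which may be shorter than the planned one, N + 3 replenishments suffice. Consequently, when all positive integers are admissible intervals and N ≥ 7, a fixed-interval schedule meets the daily limit N with at most 1 + 8/N times the cycle stock of any schedule that meets it.

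**KEYWORDS**
Inventory; windows scheduling; pinwheel scheduling; relaxation

## 1. Introduction

Silver and Moon (1999) studied how to choose reorder intervals from a given set so that total average cycle stock is as small as possible, given a limit on replenishments per unit time. Hsieh (2001) and Billionnet (2003) treated their problem as a multiple-choice knapsack problem. Myung and Moon (2020) examined its complexity and compared the relaxations in the three earlier studies. In all four papers, the limit applies to a long-run average. A receiving dock or a purchasing office, however, cannot save unused capacity for a later day. Intervals that are feasible on average may force many orders to coincide, however their first orders are staggered. The practical value of the model therefore depends on how far an average limit is from a daily one.

We take the day as the unit of time and use the following notation:

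$n$ = number of items,
$N$ = limit on replenishments per day, a positive integer,
$w_i$ = half the value of the daily demand for item $i$, a positive rational number,
$t_i$ = reorder interval of item $i$, a positive integer,
$T$ = set of admissible intervals,
$\rho=\sum_{i=1}^n 1/t_i$ = the *load* of the items.

The model of Silver and Moon is

$$(\mathrm{P1})\qquad \min \sum_{i=1}^n w_it_i\quad\text{subject to}\quad \sum_{i=1}^n\frac1{t_i}\le N,\qquad t_i\in T,\quad i=1,\dots,n.$$

A *schedule* gives each item a set of order days in $\mathbb Z$, unbounded in both directions. Its *peak* is the largest number of orders on one day. It *covers* $(t_1,\dots,t_n)$ if each item $i$ is ordered at least once in any $t_i$ consecutive days. It is a *fixed-interval schedule* if the orders of each item are equally spaced.

Each order supplies the demand until the next order. Let $g_i(d)$ be the length of the order cycle of item $i$ that contains day $d$. The total average cycle stock of the schedule is then

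$$\limsup_{L\to\infty}\frac1L\sum_{d=1}^L\sum_{i=1}^n w_i\,g_i(d).$$

In particular, a schedule that covers $(t_1,\dots,t_n)$ has stock at most $\sum_i w_it_i$.

Finding a covering schedule of least peak is known as *windows scheduling*. The case of peak 1 is the pinwheel problem of Holte, Mok, Rosier, Tulchinsky, and Varvel (1989). The peak is at least $\lceil\rho\rceil$. Bar-Noy and Ladner (2003) obtained a peak of $\lceil\rho\rceil+O(1+\log\lceil\rho\rceil)$, which to our knowledge has remained the best general bound. Bar-Noy, Ladner, and Tamir (2007) obtained $\lceil\rho\rceil+1$ for the related problem of packing the fractions $1/t_i$ into unit bins, where the timing of orders is ignored. For peak 1, Kawamura (2024) proved that a load of at most $5/6$ suffices.

Minimising cost under a daily limit has been studied in the settings of maintenance and data broadcast. Bar-Noy, Bhatia, Naor, and Schieber (2002) gave constant-factor approximations, and Kenyon, Schabanel, and Young (2000) gave an approximation scheme for a bounded limit.

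Our first contribution is the optimal additive bound for windows scheduling. Section 2 shows that the peak $\lceil\rho\rceil$ is not always attainable, and Section 3 shows that $\lceil\rho\rceil+1$ always is. Every feasible solution of (P1) can thus be carried out with one extra replenishment per day and no extra stock. The actual cycles may be shorter than the planned intervals and need not belong to $T$.

Our second contribution concerns fixed intervals. Section 4 constructs a covering fixed-interval schedule of peak at most $\lceil\rho\rceil+3$. Section 5 uses it to show that, for unrestricted integer intervals, the relaxation of Billionnet is within a factor $1+O(1/N)$ of the optimum under a daily limit. For fixed-interval schedules, this order cannot be improved.

## 2. Problem complexity

In this section, we record the elementary limits on what can be achieved.

**Proposition 1.**
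(i) Every covering schedule has peak at least $\lceil\rho\rceil$.
(ii) For every $N$, there are intervals with $\rho=N$ for which every covering schedule has peak at least $N+1$.
(iii) If each item $i$ must be ordered exactly every $t_i$ days, the least peak can equal $n$ while $\rho<1$.

*Proof.* (i) Item $i$ has at least $\lfloor L/t_i\rfloor$ orders in $L$ days. Sum over $i$, divide by $L$, and let $L$ grow.

(ii) Take $N-1$ items of interval 1 and three items of intervals 2, 3 and 6. With peak $N$, the last three share one order per day. Suppose the item of interval 6 is ordered on day $d$. The item of interval 2 must then be ordered on days $d-1$ and $d+1$, so the item of interval 3 has no order on three consecutive days.

(iii) Take $n$ distinct primes greater than $n$. By the Chinese remainder theorem, all the items are ordered on some common day. □

Kleinberg and Mishra (2026) proved that deciding whether peak 1 is attainable is NP-hard. Unless P = NP, an additive error of 1 is therefore the best guarantee that a polynomial time algorithm for the least peak can have.

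## 3. Polynomial time solvable case

In this section, we show that a covering schedule can always be found once a single extra replenishment is allowed.

**Theorem 1.** Let $t_1,\dots,t_n$ and $N$ be positive integers with $\sum_i1/t_i\le N$. There is a schedule of peak at most $N+1$ that covers $(t_1,\dots,t_n)$, and a description of it can be computed in polynomial time.

We divide the capacity into $N+1$ *channels*, each of which can place one order per day. The items with short intervals open $N$ channels, and the other items are placed in the capacity that remains. The extra channel takes a first and a last group of these other items. Averaging over the size of the first group, in the spirit of the shifting technique of Hochbaum and Maass (1985), will show that some choice leaves no item out.

For $0\le\alpha\le1$, an *$\alpha$-stream* is a set of days of one channel that contains at least $\lfloor\alpha L\rfloor$ of any $L$ consecutive days. We allow auxiliary items with rational intervals. An item of interval $u$ is *served* if it is given a $(1/u)$-stream of its own. For integer $u$, it then has an order in any $u$ consecutive days.

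The next lemma is known in substance. It underlies the two-interval theorem of Holte, Rosier, Tulchinsky, and Varvel (1992) and the real-valued periods of Kawamura (2024).

**Lemma 1.**
(i) A channel can be split into an $\alpha$-stream and a $(1-\alpha)$-stream.
(ii) For each positive integer $R$, an $\alpha$-stream can be split into $R$ streams, each an $(\alpha/R)$-stream.

*Proof.* (i) Take the days $d$ with $\lfloor\alpha(d+1)\rfloor>\lfloor\alpha d\rfloor$. Any $L$ consecutive days contain $\lfloor\alpha L\rfloor$ or $\lceil\alpha L\rceil$ of them, and $L-\lceil\alpha L\rceil=\lfloor(1-\alpha)L\rfloor$.

(ii) Deal the days of the stream cyclically into $R$ sets. In any $L$ consecutive days, each set receives at least $\lfloor\lfloor\alpha L\rfloor/R\rfloor=\lfloor\alpha L/R\rfloor$. □

Thus an $\alpha$-stream serves any $R\le\alpha u$ items whose intervals are at least $u$. Also, $R$ items with intervals at least $u$ may be *merged* into one item of interval $u/R$, because a stream that serves the merged item serves them all. An interval may always be shortened.

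We first reduce the number of distinct short intervals. Call a positive integer *basic* if it is 2, 4, an odd number at most 19, or coprime to 6. A non-basic $t$ is either an even number at least 6 or an odd multiple of 3 that is at least 21. Set $p(t)=2$ in the first case and $p(t)=3$ in the second. Let $s(t)$ be the largest basic number below $t$.

To *reduce* a collection of items, go through the non-basic intervals $t$ in decreasing order. Merge as many groups of $p(t)$ items of interval $t$ as possible into items of interval $t/p(t)$, and shorten the remaining intervals $t$ to $s(t)$. If all intervals are at most $\tau$, the load increases by at most

$$\varphi(\tau)=\sum_{\substack{t\le\tau\\ t\text{ non-basic}}}\bigl(p(t)-1\bigr)\left(\frac1{s(t)}-\frac1t\right).\tag{1}$$

After reduction, the items of intervals 1, 2 and 4 form *class 4*. The items of any other basic interval $b$ form *class $b$*. Denote the class labels by

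$$(b_0,b_1,b_2,\dots)=(3,4,5,7,9,11,13,15,17,19,23,25,29,\dots).$$

Let $\nu$ be the sum, over all classes, of the class load rounded up to an integer.

**Lemma 2.**
(i) If class $b$ has load $a$, it can be served by $\lceil a\rceil$ channels so that an $h$-stream remains unused, where $h=\lceil a\rceil-a\le1-1/b$. We call this stream a *hole* of size $h$.
(ii) Adding one item to the collection before reduction increases $\nu$ by at most 1.

*Proof.* (i) For $b\ne4$, put $b$ items in each full channel and apply Lemma 1 to the remainder.

In class 4, merge pairs of interval 4 and then pairs of interval 2. Each item of interval 1 fills a channel. At most one item of interval 2 and one of interval 4 remain. If only one of them remains, apply Lemma 1. If both remain, give them the even days and the days congruent to 1 modulo 4, respectively. The days congruent to 3 modulo 4 form the hole.

(ii) Compare the reductions with and without the new item. Suppose that one additional item arrives at a non-basic interval $t$. If it does not complete a group, one more item is sent to the basic interval $s(t)$, and nothing else changes. If it completes a group, $p(t)-1$ fewer items are sent to $s(t)$, and one additional item arrives at $t/p(t)$. Repeating this argument, we see that the two reduced collections differ by some deletions and one insertion. □

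**Algorithm Stagger**

(Step 1) Sort the items so that $t_1\le\dots\le t_n$. If the whole collection has $\nu\le N$, serve it by Lemma 2 and STOP. Otherwise, find the least $\ell$ such that items $1,\dots,\ell+1$ have $\nu>N$. Serve items $1,\dots,\ell$ by Lemma 2, and set $\tau=t_{\ell+1}$.

(Step 2) While at least two unserved items have intervals above $2\tau$, take the two largest intervals $x\ge y$ and merge these items into one of interval $y/2$. If one interval above $2\tau$ remains, shorten it to $2\tau$. Number the resulting items $0,\dots,q-1$ so that their intervals satisfy

$$\tau=u_0\le u_1\le\dots\le u_{q-1}\le2\tau.$$

Set $u_y=2\tau$ for integers $y\ge q$, and $u(x)=u_{\lfloor x\rfloor}$ for real $x\ge0$. If $q\le\tau$, serve these items in the extra channel and STOP.

(Step 3) Let $h_1\ge\dots\ge h_k$ be the sizes of the holes from Step 1, with zeros allowed. For each *offset* $j=0,\dots,\tau-1$, compute

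$$\begin{aligned}
c_0(j)&=j,\\
c_i(j)&=c_{i-1}(j)+\max\{h_i\,u(c_{i-1}(j))-1,\ 0\},\qquad i=1,\dots,k,\\
c_{k+1}(j)&=c_k(j)+(1-j/\tau)\,u(c_k(j)).
\end{aligned}\tag{2}$$

(Step 4) Choose $j$ with $c_{k+1}(j)\ge q$. Serve the items with numbers in $[c_{i-1}(j),c_i(j))$ in hole $i$, for $i=1,\dots,k$. Split the extra channel into a $(j/\tau)$-stream and a $(1-j/\tau)$-stream. The first serves the items numbered below $j$, and the second serves those numbered at least $c_k(j)$.

The merging in Step 2 is the folding operation of Kawamura (2024). The main task is to prove that Step 4 has an offset to choose. Define

$$Z(c)=\int_0^c\frac{dx}{u(x)},\qquad H=h_1+\dots+h_k.$$

The function $Z$ is strictly increasing, and $Z(q)$ is the load to be placed.

**Lemma 3.** Suppose that $h_1\ge\dots\ge h_k\ge0$ and $h_{k-r}\le1-1/b_r$ for $r=0,\dots,k-1$. Let $\gamma$ be a positive integer such that

$$\gamma<\tau,\qquad\gamma\le k+2,\qquad\gamma\le1+r+\tau/b_r\quad\text{for all }r\ge0.\tag{3}$$

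Then some offset $j$ satisfies

$$Z(c_{k+1}(j))\ge H+\frac54-\ln2-\frac k\tau+\frac{\gamma-1}{4\tau}.$$

*Proof.* We first express the lost capacity in terms of the jumps of $u$. For each integer $y\ge1$, let $\Delta_y=1/u_{y-1}-1/u_y\ge0$.

Let $i(j,y)$ be the least $i\le k$ with $c_i(j)\ge y$, or $k+1$ if there is none. With $i=i(j,y)$, define

$$f(j,y)=\max\{c_i(j)-y,0\},\qquad e(j,y)=f(j,y)-\max\{k-i,0\}.$$

For $0\le a\le c$, we have

$$Z(c)-Z(a)=\frac{c-a}{u(a)}-\sum_{a<y\le c}(c-y)\Delta_y.$$

For $1\le i\le k$, (2) gives

$$\frac{c_i(j)-c_{i-1}(j)}{u(c_{i-1}(j))}\ge h_i-\frac1{u(c_{i-1}(j))}=h_i-\frac1\tau+\sum_{y\le c_{i-1}(j)}\Delta_y.$$

The corresponding ratios for the segments $[0,c_0(j)]$ and $[c_k(j),c_{k+1}(j)]$ are $j/\tau$ and $1-j/\tau$. The number of $i\in\{1,\dots,k\}$ with $c_{i-1}(j)\ge y$ is $\max\{k-i(j,y),0\}$. Summing over all segments yields

$$Z(c_{k+1}(j))\ge1+H-\frac k\tau-\sum_{y\ge1}e(j,y)\Delta_y.\tag{4}$$

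Now fix $y$ and put $v=u_{y-1}$, so that $\tau\le u(x)\le v$ for $x<y$. Because $u$ is non-decreasing, (2) implies

$$c_i(j)-c_i(j')\ge j-j'\qquad\text{for }j'\le j,\ \ 0\le i\le k.\tag{5}$$

In particular, $i(j,y)$ is non-increasing in $j$. We claim that

$$f(j,y)\le j-j'+v-\tau\qquad\text{whenever }i(j',y)>i(j,y).\tag{6}$$

To prove (6), let $i=i(j,y)$, so that $i\le k$ and $j'<j$. Write

$$\sigma_l=c_l(j)-c_l(j'),\qquad a_l=u(c_l(j')),\qquad \hat a_l=u(c_l(j)).$$

Then $\sigma_0=j-j'$, and (2) gives $\sigma_l-\sigma_{l-1}\le\hat a_{l-1}-a_{l-1}$ for $1\le l\le k$.

Suppose first that $c_{l-1}(j)\le c_l(j')$ for all $1\le l\le i-1$. Then $\hat a_{l-1}\le a_l$ for these $l$, and the bounds on the increments telescope to give $\sigma_i\le j-j'+v-\tau$. Since $c_i(j')<y$, we have $f(j,y)\le\sigma_i$, and (6) follows.

Otherwise, let $l\le i-1$ be the first index with $c_{l-1}(j)>c_l(j')$. Telescoping up to this index gives

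$$h_la_{l-1}-1\le c_l(j')-c_{l-1}(j')<\sigma_{l-1}\le j-j'+a_{l-1}-\tau.$$

Because $a_{l-1}\le v$ and $h_l\le1$, it follows that $h_lv-1\le j-j'+v-\tau$. Since $c_{i-1}(j)<y\le c_i(j)$, we also have $f(j,y)\le h_iv-1\le h_lv-1$. This proves (6).

We next show that

$$\sum_{j=\gamma}^{\tau-1}e(j,y)\le(v-\tau+1)+(v-\tau+2)+\dots+(v-\gamma).\tag{7}$$

Let $i^*=i(\gamma,y)$. If $i^*=0$, every offset in the sum has

$$e(j,y)=j-y-k\le j-\gamma+1\le v-\tau+(j-\gamma+1),$$

and (7) holds.

If $i^*\ge1$, let $\gamma,\dots,j'$ be the offsets in the sum with $i(j,y)=i^*$. We bound their terms in two cases.

* If $i^*=k+1$, each of them satisfies $e(j,y)\le(1-j/\tau)v\le v-j$.
* If $i^*=k-r$ with $r\ge0$, then (5) gives $c_{i^*-1}(j)<y-(j'-j)$. Hence, by (3),
$$e(j,y)\le h_{k-r}v-1-(j'-j)-r\le v-\frac{\tau}{b_r}-1-r-(j'-j)\le v-\gamma-(j'-j).$$

In either case, these offsets contribute at most $(v-j')+\dots+(v-\gamma)$. By (6), the offsets $j'+1,\dots,\tau-1$ contribute at most $(v-\tau+1)+\dots+(v-j'-1)$. This proves (7).

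By (7), the average of $e(j,y)$ over $j=\gamma,\dots,\tau-1$ is at most $u_{y-1}-(\tau+\gamma-1)/2$. Finally,

$$\sum_y\Delta_y=\frac1{2\tau},\qquad\sum_yu_{y-1}\Delta_y=\sum_y\left(1-\frac{u_{y-1}}{u_y}\right)\le\sum_y\ln\frac{u_y}{u_{y-1}}=\ln2.$$

The average of the last sum in (4) is therefore at most $\ln2-(\tau+\gamma-1)/(4\tau)$, and the lemma follows. □

Let $k(\tau)$ be the number of labels $b_r$ smaller than $\max\{\tau,4\}$. The choice of basic numbers balances the number of holes against the cost of reduction, as follows.

**Lemma 4.** For every integer $\tau\ge3$, there is a positive integer $\gamma$ that satisfies (3) with $k=k(\tau)$ and

$$\frac{k(\tau)}\tau+\varphi(\tau)\le\frac54-\ln2+\frac{\gamma-3}{4\tau}.\tag{8}$$

*Proof.* We have $5/4-\ln2>0.5568$. Up to 26, the terms of (1) are $1/(t(t-1))$ for $t=6,8,\dots,20,24,26$, together with $4/399$ for $t=21$ and $3/418$ for $t=22$. These give the following bounds.

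| $\tau$ | $\gamma$ | $k(\tau)/\tau\le$ | $\varphi(\tau)\le$ | Right side of (8) $\ge$ |
|---|---|---|---|---|
| 3–5 | 2 | 0.400 | 0 | 0.473 |
| 6–8 | 3 | 0.500 | 0.052 | 0.556 |
| 9–11 | 4 | 0.500 | 0.063 | 0.579 |
| 12–15 | 5 | 0.500 | 0.076 | 0.590 |
| 16–20 | 6 | 0.500 | 0.086 | 0.594 |
| 21–26 | 6 | 0.477 | 0.106 | 0.585 |

For $\tau\ge27$, take $\gamma=6$. The conditions (3) become weaker as $\tau$ grows, and the last one is automatic for $r\ge5$. They are verified directly at $\tau=3,6,9,12,16$, using $(b_0,\dots,b_4)=(3,4,5,7,9)$.

It remains to prove (8) for $\tau\ge27$. At most $(\tau+1)/3$ positive integers below $\tau$ are coprime to 6. Removing 1 and adding 3, 4, 9 and 15 gives $k(\tau)\le(\tau+10)/3$.

The non-basic numbers from 27 onwards fall into blocks $\{6i+3,6i+4,6i+6,6i+8\}$ with $i\ge4$. The contribution of one block to (1) is at most

$$\frac{4+3+1+1}{(6i+1)(6i+3)}\le\frac32\left(\frac1{6i-1}-\frac1{6i+5}\right).$$

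Only blocks with $6i+3\le\tau$ contribute, so $\varphi(\tau)\le0.106+3/46-3/(2\tau+4)$. Therefore,

$$\frac{k(\tau)}\tau+\varphi(\tau)-\frac3{4\tau}\le0.505+\frac{31}{12\tau}-\frac3{2\tau+4}\le0.505+\frac{1.2}\tau<0.55,$$

which proves (8). □

*Proof of Theorem 1.* Suppose that Stagger does not stop in Step 1. By Lemma 2(ii), items $1,\dots,\ell$ use exactly $N$ channels. Their load after reduction is $N-H$, so their original load is at least $N-H-\varphi(\tau)$. The unserved items therefore have load at most $H+\varphi(\tau)$.

We next count the holes. If $\tau$ is basic, the class that contains interval $\tau$ has no hole, since otherwise item $\ell+1$ would not have increased $\nu$. There are three cases.

* If $\tau\le2$, then $H+\varphi(\tau)=0$. This is impossible because item $\ell+1$ is unserved.
* If $\tau$ is 3 or 4, there is at most one hole, of size at most $2/3$.
* If $\tau\ge5$, only classes $b_r<\tau$ can have holes.

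We may thus pad the list with zeros to length $k=k(\tau)$. Zero holes do not affect the final value in (2). By Lemma 2(i) and the second case above, $h_{k-r}\le1-1/b_r$ for all $r<k$.

In Step 2, a merge increases the load by $1/y-1/x$ and leaves no interval larger than $y$. The final shortening of an interval $x$ increases the load by $1/(2\tau)-1/x$. The ranges $(y,x)$ and $(2\tau,x)$ involved are disjoint and lie above $2\tau$, so the total increase is at most $1/(2\tau)$. Hence

$$Z(q)\le H+\varphi(\tau)+\frac1{2\tau}.$$

By Lemmas 3 and 4, some offset has $Z(c_{k+1}(j))\ge Z(q)$, and so $c_{k+1}(j)\ge q$.

Fix this offset. By (2), hole $i$ receives at most $h_iu(c_{i-1}(j))$ items, each of interval at least $u(c_{i-1}(j))$. The first stream of the extra channel receives at most $j$ items, each of interval at least $\tau$. If the second stream receives any items, their number is

$$q-\lceil c_k(j)\rceil\le(1-j/\tau)\,u(c_k(j)),$$

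and each has interval at least $u(c_k(j))$. By Lemma 1, all these items are served. Undoing the merges serves the original items in $N+1$ channels.

Each merge lowers the number of items, and Step 3 is reached only when $\tau<q\le n$. All numbers have polynomial encoding length, so the running time is polynomial. The order days of an item are described by its channel and the sequence of splits that produces its stream. □

**Corollary 1.**
(i) In windows scheduling, the least peak is either $\lceil\rho\rceil$ or $\lceil\rho\rceil+1$. A schedule within 1 of the least peak can be found in polynomial time.
(ii) For any set $T$ of positive integers and any feasible solution of (P1), there is a schedule of peak at most $N+1$ in which each item $i$ has average cycle stock at most $w_it_i$. Its cycle lengths need not belong to $T$.

## 4. Fixed reorder intervals

In this section, we require the orders of each item to be equally spaced. As in the analysis of power-of-two policies (Roundy, 1985), we separate each interval into a power of two and a factor in $[1,2)$. Item $i$ has *size* $s_i=2^{-\lfloor\log_2t_i\rfloor}$ and *position* $x_i=s_it_i\in[1,2)$. Its position is an integer multiple of its size, and its load is $s_i/x_i$.

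A *bin at $z$*, for $z\in[1,2)$, is a set of items of total size at most $z$, each of which has $x_i\ge z$ and $z/s_i\in\mathbb Z$.

A bin fits in one channel with the fixed intervals $z/s_i\le t_i$. These intervals form a divisibility chain, and their reciprocals sum to at most 1. If the items are taken in increasing order of interval, a free residue class is always available for the next one (Holte et al., 1989).

For a position $z$, let $\ell(z)\le1$ be the power of two for which $z/\ell(z)$ is an odd integer. The *cell* of $z$ is $[z,z+\ell(z))$, which lies in $[1,2)$. It contains no multiple of $2\ell(z)$. Every item positioned in the cell therefore has size at most $\ell(z)$, and $z$ is a multiple of that size.

**Algorithm Fixed**

(Step 1) Sort the items by increasing position, breaking ties by decreasing size.

(Step 2) While items remain, let $z$ be the position of the first one. If the remaining items in the cell of $z$ have total size at most $z$, set them aside as a *pile at $z$*. Otherwise, remove the longest initial run of them with total size at most $z$ and make it a bin at $z$.

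(Step 3) If there are no piles, STOP. Otherwise, let the piles be at $z_1<\dots<z_P$, write $\ell_a=\ell(z_a)$, and set $a=1$.

(Step 4) For $b\ge a$, let $S_b$ be the total size of the items remaining in piles $a,\dots,b$. Let $\beta_b$ be $z_a$ rounded down to a multiple of $\max\{\ell_a,\dots,\ell_b\}$. If $S_b\le\beta_b$ for all $b\ge a$, put all remaining items in a bin at $\beta_P$ and STOP.

(Step 5) Take the first $b$ with $S_b>\beta_b$. If $S_{b-1}>\beta_b$, put what remains of piles $a,\dots,b-1$ in a bin at $\beta_{b-1}$. Otherwise, put these items in a bin at $\beta_b$ and add items of pile $b$ until one does not fit. Set $a=b$ and return to Step 4.

**Theorem 2.** Let $t_1,\dots,t_n$ and $N$ be positive integers with $\sum_i1/t_i\le N$. The algorithm Fixed finds, in polynomial time, a fixed-interval schedule of peak at most $N+3$ in which item $i$ has an integer interval in $(t_i/2,t_i]$.

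*Proof.* In Step 5, we have $b>a$ because $S_a\le z_a=\beta_a$. The algorithm therefore terminates in polynomial time. Every $\beta_b$ is at least 1, and the property of cells shows that all the sets called bins satisfy the definition. The interval assigned to item $i$ is at least $1/s_i>t_i/2$.

Define the *waste* of a bin as 1 minus the original load of its items. The number of bins equals $\rho$ plus the total waste.

Consider a bin at $z$ formed in Step 2. Let the first item that did not fit have position $x$ and size $s$. If $x=z$, then $z$ and all sizes in the bin are multiples of $s$. The total size is then exactly $z$, and the waste is zero. If $x>z$, then $s\le x-z$, because both positions are multiples of $s$. The bin has load at least $(z-s)/x$. In both cases, the waste is at most

$$\frac{2(x-z)}x\le2\ln\frac xz.\tag{9}$$

Next consider a bin formed in Step 5. Choose $m\in\{a+1,\dots,b\}$ with $\ell_m$ largest. Since $z_a$ is a multiple of $\ell_a$, we have $\beta_b\ge z_a-\ell_m$. In both branches of Step 5, the total size of the bin exceeds $\beta_b-\ell_b$, and all its positions are below $z_b+\ell_b$. Its waste is therefore at most

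$$\frac{z_b-z_a+\ell_m+2\ell_b}{z_b+\ell_b}\le\ln\frac{z_b}{z_a}+\ln\frac{z_m+\ell_m}{z_m}+2\ln\frac{z_b+\ell_b}{z_b}.\tag{10}$$

Over all such bins, the first terms on the right of (10) sum to at most $\ln2$. The index sets $\{a+1,\dots,b\}$ of different bins are disjoint, so the other terms sum to at most $3\sum_{a=1}^P\ln((z_a+\ell_a)/z_a)$.

Step 2 resumes at $x$ after forming a bin, and beyond the cell after forming a pile. Hence the intervals $[z,x)$ in (9) and the cells of the piles are pairwise disjoint subsets of $[1,2)$. Their combined contribution is at most $3\ln2$.

The bin formed in Step 4 wastes at most 1. The number of bins is thus at most $\rho+4\ln2+1<N+4$. □

If $T=\{1,\dots,m\}$ and all $t_i\in T$, the intervals produced by Theorem 2 remain in $T$.

## 5. Relaxation methods

We now keep the daily limit at $N$ and measure its effect on stock. Throughout this section, $T$ is the set of all positive integers. Define

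$$L(\lambda)=\sum_{i=1}^n\min_{t\in T}\left(w_it+\frac\lambda t\right)-\lambda N,\qquad z_L=\max_{\lambda\ge0}L(\lambda).$$

This is the dual form of the linear programming bound of Billionnet (2003), applied to $\{1,\dots,m\}$ for sufficiently large $m$. Myung and Moon (2020) showed that neither of the other two relaxations they compared gives a stronger bound, and they computed it by a greedy algorithm. We use the same marginal analysis below.

**Theorem 3.** Let $T$ be the set of all positive integers.
(i) Every schedule of peak at most $N$, with fixed intervals or not, has stock at least $z_L$.
(ii) If $N\ge7$, a fixed-interval schedule of peak at most $N$ and stock at most $(1+8/N)z_L$ can be found in polynomial time.
(iii) For every $N$, there is an instance in which every fixed-interval schedule of peak at most $N$ has stock at least $(1+1/(252N))z_L$.

*Proof.* (i) For each day $d$ and each $\lambda\ge0$,

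$$\sum_iw_ig_i(d)\ge L(\lambda)+\lambda N-\lambda\sum_i\frac1{g_i(d)}.$$

Over a finite horizon, the sum of $1/g_i(d)$ exceeds the number of orders of item $i$ by at most 1. Averaging over days and taking the limit shows that the stock is at least $L(\lambda)$.

(ii) If $n\le N$, order every item daily, which gives stock $L(0)$. Otherwise, start from $t_i=1$ for all $i$ and increase $\lambda$ from zero. The minimiser for item $i$ changes from $t$ to $t+1$ at $\lambda=w_it(t+1)$. Make these changes one at a time, in order of $\lambda$, and stop as soon as $\rho\le N+1/2$.

Each change lowers $\rho$ by at most $1/2$, so $\rho>N$ when we stop. Hence

$$\sum_iw_it_i=L(\lambda)+\lambda(N-\rho)\le z_L.$$

The final $\lambda$ is at most $n^2\max_iw_i$. It can be found in polynomial time by binary search over the breakpoints of each item.

Sort the items by increasing $w_it_i^2$, which is their stock per unit of load. Take the shortest initial segment with load at least 7. Its load is below 8, so its stock is at most $(8/\rho)\sum_iw_it_i\le(8/N)z_L$.

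Double the intervals in this segment. The total load becomes at most $N-3$, and the total stock becomes at most $(1+8/N)z_L$. Now apply Theorem 2 with $N-3$ in place of $N$.

(iii) Let $t_i^*$ be the intervals in Proposition 1(ii), and set $w_i=1/(t_i^*)^2$. These intervals are feasible for (P1) and have stock $N$, so $z_L\le N$.

A fixed-interval schedule of peak at most $N$ has intervals $t_i$ with $\sum_i1/t_i\le N$. Its stock satisfies

$$\sum_iw_it_i\ge\sum_i\left(w_it_i+\frac1{t_i}\right)-N=N+\sum_i\frac{(t_i-t_i^*)^2}{t_i(t_i^*)^2}.$$

By Proposition 1(ii), some $t_i$ differs from $t_i^*$. Since $t_i^*\le6$, the corresponding term is at least $1/(7\cdot36)=1/252$. □

## 6. Conclusions

We compared the average limit on replenishments in the model of Silver and Moon with a limit that holds on every day. For integer intervals, one extra replenishment per day is always enough and is sometimes necessary. This is the optimal additive bound for windows scheduling, and it is attained in polynomial time. If the orders of each item must be equally spaced, and integer intervals may be shortened, three extra replenishments are enough. For unrestricted integer intervals, the worst-case relative gap between the best fixed-interval schedule and the strongest of the earlier relaxations has order exactly $1/N$. The best additive constant for fixed intervals lies between 1 and 3, and we have not determined it.
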